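# How Loose Is the Full-Conditional Bound for Dependency Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependency network defines its joint distribution $\pi$ only implicitly, as the stationary distribution of pseudo-Gibbs sampling. Takabatake and Akaho bounded the full-conditional-divergence $FC(p\|\pi)$ from above by the average error $\delta$ of the network's tables. They based a learning algorithm on this bound and later reported that the bound is nearly tight in experiments. We determine how far it can be improved when the tables are fitted to $p$ by their rule. For $n$ binary variables and $\delta$ at most a small multiple of $1/\ln n$, the smallest possible value of $FC(p\|\pi)$ has order $\min\{\delta^2,\ \delta\ln n/n^3\}$. We also prove two lower bounds that do not depend on $n$: the KL-divergence is $\Omega(\delta^2)$, and the total variation distance is $\Omega(\delta/\ln(1/\delta))$. Both orders are optimal.

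## 1 Introduction

This paper asks how much of the error in the tables of a dependency network (Heckerman et al., 2000) can be removed by the sampler that combines them.

A dependency network approximates a target distribution $p$ in two phases.

**Learning.** Node $i$ selects inputs $Y_i$ and stores the conditional probability table (CPT) $\theta_i=p(X_i|Y_i)$. We call such CPTs *fitted to $p$*.

**Sampling.** Randomly chosen nodes redraw their variables from their CPTs. The stationary distribution $\pi$ of this chain is the model.

Heckerman et al. (2000) studied $\pi$ as a perturbation of actual Gibbs sampling. Takabatake and Akaho (2021, Theorem 3) introduced the full-conditional-divergence and proved
$$FC(p\|\pi)\le FC_{\lim}(p),\tag{1}$$
where the *FC-limit* $FC_{\lim}(p)$ is the average KL-error of the CPTs. Their learning algorithm minimizes the right side plus a complexity penalty. In a later version (Takabatake and Akaho, 2026), they computed both sides for four datasets on 12 nodes and found ratios between about 1.0 and 1.3. Lin, Smith and Zhao (2026) gave an upper bound on $KL(\pi\|p)$ for targets that satisfy an entropy factorization inequality.

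Upper bounds do not tell us whether the cost being minimized reflects the error of $\pi$, because the errors of different nodes might cancel. For arbitrary CPTs they can cancel completely. Lowd (2012, Section 5) gives two binary nodes, one favoring agreement and the other disagreement, whose stationary distribution is uniform. For uniform $p$, the left side of Eq. (1) is then zero and the right side is positive.

Those CPTs are not fitted to $p$. We know of no earlier lower bound for fitted CPTs. Writing $\delta=FC_{\lim}(p)$, we obtain the following for binary variables.

- The KL-divergence of $\pi$ from $p$ is $\Omega(\delta^2)$, and the total variation distance is $\Omega(\delta/\ln(1/\delta))$.
- $FC(p\|\pi)=\Omega(\min\{\delta^2,\delta\ln n/n^3\})$.
- Examples attain these orders. For $FC$, they do so for all large $n$ and all $\delta$ up to a small multiple of $1/\ln n$. Thus Eq. (1) can overshoot by a factor of order $\max\{1/\delta,\ n^3/\ln n\}$, and by no more.

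The closest earlier idea comes from forecasting. Ranjan and Gneiting (2010) showed that a nontrivial average of distinct calibrated forecasts is underconfident, and Satopää and Ungar (2015) extended this to real-valued forecasts. Fitted CPTs are calibrated forecasts, and our starting point, Eq. (4), is a convexity argument of the same kind. Here, however, the forecasts concern different variables and are combined through a fixed-point equation.

Section 2 fixes the notation. Section 3 presents the lower bounds, and Section 4 constructs networks that attain them. Section 5 lists the remaining questions. All proofs are collected in the Appendix.

## 2 Dependency Networks

Let $X=X_0\dots X_{n-1}$ with $n\ge2$. Each variable takes at most $q$ values, and we put $\Lambda=1+\ln q$. We write $\langle f\rangle_p$ for expectation, $H$ for entropy, $h$ for the binary entropy function, and $TV$ for total variation distance. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

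### 2.1 Pseudo-Gibbs Sampling

The inputs $Y_i$ are *direct* if they are a subset of $X_{-i}$, and *generalized* if they are an arbitrary function of $X_{-i}$. Firing node $i$ replaces a distribution $p$ by its m-projection
$$p^{(i)}(X)=p(X_{-i})\,\theta_i(X_i|Y_i).$$
Nodes are selected uniformly at random, so
$$\pi=\frac1n\sum_i\pi^{(i)}.\tag{2}$$
If the CPTs are positive, the solution is unique. Otherwise, $\pi$ denotes any solution.

The two sides of Eq. (1) are
$$FC(p\|\pi)=\frac1n\sum_i\left\langle\ln\frac{p(X_i|X_{-i})}{\pi(X_i|X_{-i})}\right\rangle_p,\qquad
FC_{\lim}(p)=\frac1n\sum_i\left\langle\ln\frac{p(X_i|X_{-i})}{\theta_i(X_i|Y_i)}\right\rangle_p.$$
We set $FC(p\|\pi)=\infty$ if $\pi$ vanishes somewhere on the support of $p$.

### 2.2 Fitted CPTs and Entropy Gain

The CPTs are fitted to $p$ if $\theta_i(X_i|y_i)=p(X_i|y_i)$ whenever $p(y_i)>0$. For given inputs, fitted CPTs minimize the FC-limit (Takabatake and Akaho, 2021, Theorem 4). Learning by counting produces CPTs fitted to the empirical distribution.

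For arbitrary CPTs, define the *entropy gain*
$$\Delta(p)=\frac1n\sum_i\Big(H(p^{(i)})-H(p)\Big)=\frac1n\sum_i\Big(\big\langle H(\theta_i(\cdot|Y_i))\big\rangle_p-H_p(X_i|X_{-i})\Big).$$
Always $|\Delta(p)|\le\ln q$. For CPTs fitted to $p$,
$$\Delta(p)=\frac1n\sum_i\big(H_p(X_i|Y_i)-H_p(X_i|X_{-i})\big)=FC_{\lim}(p).\tag{3}$$

## 3 Lower Bounds from Entropy Balance

Since entropy is concave, Eq. (2) gives
$$\Delta(\pi)\le0.\tag{4}$$
Equations (3) and (4) already show that fitted CPTs yield $\pi=p$ only if every CPT is the exact full conditional distribution. This section makes that observation quantitative. Both theorems hold for arbitrary CPTs with direct or generalized inputs. For fitted CPTs, $\Delta(p)$ may be read as $FC_{\lim}(p)$.

### 3.1 Total Variation and KL-Divergence

**Theorem 1.** *Let $p$ be any distribution and let $\eta=TV(p,\pi)$. Then*
$$\Delta(p)\le h(\eta)+2\eta\ln q,\qquad \Delta(p)\le4\Lambda\sqrt{KL(p\|\pi)}.$$

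Two nodes with no inputs show that the first bound has the right order. If $p(00)=1-\xi$ and $p(11)=\xi$, then $\pi$ is the product of the marginals, $\eta=2\xi(1-\xi)$, and $\Delta(p)=h(\xi)$. Theorem 3 below does the same for the second bound.

Theorem 1 also gives a one-sided answer to the hold-out evaluation problem raised by Takabatake and Akaho (2021, Section 8). For the true distribution $p^*$ and any competing predictors $\rho_i(X_i|X_{-i})$,
$$\Delta(p^*)\ge\frac1n\sum_i\big\langle H(\theta_i(\cdot|Y_i))+\ln\rho_i(X_i|X_{-i})\big\rangle_{p^*}.$$
The right side can be estimated from test data. A positive value bounds the distance between $\pi$ and $p^*$ from below, without running the sampler.

### 3.2 Full-Conditional-Divergence

Because $FC$ can be far smaller than $KL$, Theorem 1 does not reverse Eq. (1). The next theorem does.

**Theorem 2.** *For any distribution $p$,*
$$\Delta(p)\le O\!\left(\Lambda\sqrt{FC(p\|\pi)}+\Lambda^2\,\frac{n^3}{\ln n}\,FC(p\|\pi)\right).$$

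The proof tests Eq. (2) against $-\ln p$. Two factors of $n$ come from the range of that function. The remaining factor $n/\ln n$ comes from the inequality $\theta_i\le n\,\pi(X_i|X_{-i})$. The next section shows that none of these factors can be removed.

## 4 Networks That Attain the Bounds

Both examples use binary variables, strictly positive targets, direct inputs and fitted CPTs.

### 4.1 Quadratic Cancellation

Let the variables take values $\pm1$, let $\chi=x_2\cdots x_{n-1}$, and for $0<\xi\le1/2$ put
$$p(x)=2^{-n}\big(1+(1-2\xi)x_0x_1\big)\Big(1+\frac{\chi\,(x_0+x_1)}4\Big).\tag{5}$$
Take $Y_0=X_1$, $Y_1=X_0$, and $Y_i=X_{-i}$ for $i\ge2$.

**Theorem 3.** *For $n\ge3$, this network satisfies $FC_{\lim}(p)\ge\xi/(16n)$ and $FC(p\|\pi)\le KL(p\|\pi)\le18\,\xi^2/n^2$.*

### 4.2 Cancellation by a Factor of $n^3/\ln n$

**Theorem 4.** *There is a constant $\gamma>0$ with the following property. For all large $n$ and all $0<\delta\le\gamma/\ln n$, there are a positive distribution $p$ on $\{0,1\}^n$ and direct inputs whose fitted CPTs satisfy*
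$$FC_{\lim}(p)\ge\delta,\qquad FC(p\|\pi)=O(\delta\ln n/n^3).$$

In this example the sampler walks through a sequence of growing layers and is reset at the end, so $\pi$ carries a steady flow. On the layers, $p$ equals $\pi$ times a slowly varying factor. The FC-limit registers the flow itself, whereas $FC$ registers only changes in the factor.

There are $K\approx n/\ln n$ rounds of $\Theta(\ln n)$ steps. The factor changes once per round, typically by a relative amount $1/K$. A Hamming-code syndrome ensures that it changes only between states whose probabilities differ by a factor of order $n$. Each round therefore contributes to the two sides of Eq. (1) in the ratio $1/(nK^2)$ to $\ln n$.

One obstacle is that a fitted CPT carries no net flow under $p$. We overcome it by mixing copies that run in opposite directions, and hiding the direction from the nodes that move.

**Blocks.** Let $m=2^\ell$ be the largest power of two with $256m\le n$. Let $k=\lfloor m/\ell\rfloor$, and let $K$ be the odd one of $k-1$ and $k$. Define the words
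$$P=Z^\ell\,C\,B\,C'\,Z^\ell,\qquad W_j=G_j\,Z\,A_j\,Z\,G_j,\qquad W=W_1\cdots W_\ell.$$
The *program* is the word $PWP\cdots WP$ with $K$ copies of $P$. Let $T$ be its length. It contains $z=2\ell(2K-1)$ letters $Z$, and $m\le z\le4m$ for large $n$.

Each letter names a block of *working bits*.

- $Z$ has $19z$ bits.
- $B$, $C$ and $C'$ have $m$ bits each. The bits $x_u$ of $B$ are indexed by $u\in\{0,1\}^\ell$.
- $A_j$ consists of two parts $A_j^0,A_j^1$ of $k$ bits each.
- $G_j$ consists of four *gates* $G_j^{ab}$, $a,b\in\{0,1\}$, of $k$ bits each.

There are at most $85m$ working bits. Writing $[\,\cdot\,]$ for the parity of a set of bits, define
$$D_j=[A_j^1]+\sum_u u_jx_u\pmod2,\qquad D=(D_1,\dots,D_\ell).$$

**Stages.** For $0\le s\le T$, suppose that the first $s$ letters of the program have been read. The stage $\Gamma_s$ is the set of working configurations that satisfy three conditions.

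1. The number of ones in $Z$ is $9z$ plus the number of letters $Z$ read.
2. The parity of every other block is the parity of the number of times its letter has been read.
3. For each $j$, at most one gate $G_j^{ab}$ is odd. By condition 2, one is odd exactly when $s$ is strictly inside a copy of $W_j$. In that case, $D_j=a$ before the letter $A_j$ of this copy is read, and $D_j=b$ afterwards.

Put $\Gamma=\bigcup_s\Gamma_s$. *Step $s$* is the letter read between stages $s$ and $s+1$.

**Worlds.** A *world* $\omega$ consists of a direction, a set $I$ of $9z$ bits of $Z$, and a vector $\tau\in\{0,1\}^\ell$.

- A *forward* world freezes the bits of $I$ at 1, and freezes the gates $G_j^{ab}$ with $b\ne\tau_j$ at even parity.
- A *backward* world freezes the bits of $I$ at 0, and freezes the gates $G_j^{ab}$ with $a\ne\tau_j$ at even parity.

Bits outside $I$ and outside the frozen gates are *free*. Let $\Gamma^\omega$ be the set of configurations in $\Gamma$ that respect the freezing.

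**Layers.** We give these definitions for a forward world. For a backward world, read the program from right to left, number the stages from that end, and exchange $a$ with $b$ and the values 0 and 1 in $Z$. The reversed program is the original one with its letters renamed.

An index $j$ is *pinned* at stage $s$ if no $B$ has been read, or if $A_j$ has been read since the last $B$. The *layer* $L_s$ consists of the configurations of $\Gamma^\omega$ at stage $s$ with $D_j=\tau_j$ for all pinned $j$. The other configurations of $\Gamma^\omega$ are *stray*. There are none after the last $B$.

An *edge* is a pair of configurations that differ in one bit. Let $V_s=|L_s|$, let $e_s$ be the number of edges between $L_s$ and $L_{s+1}$, and put
$$g_s=\frac1{2V_T}+\sum_{r=s}^{T-1}\frac1{e_r}.$$
For $x\in L_s$, put $g(x)=g_s$, and let the *level* $t(x)$ be the number of letters $B$ read. A stray configuration receives the values $g$ and $t$ of the layer just after the next $B$. With $v_t=\min\{t,K-t\}^2$ and a small $\varepsilon>0$, define
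$$\mu^\omega(x)=\begin{cases}\varepsilon&t(x)=0,\\ v_{t(x)}\,g(x)&0<t(x)<K,\\ \varepsilon^5&t(x)=K.\end{cases}$$

**Target distribution.** Three further variables are *control bits*, and all remaining variables form the *key*. Each working bit owns two key bits, which record whether it is free, frozen at 0, frozen at 1, or in a frozen gate. The rest of the key is padded by a fixed rule so that the whole key has even parity. Thus the key of a world determines that world, and no two such keys differ in just one bit.

Let $p$ be proportional to the following weights. Here $\beta>0$ is a parameter, $\omega^*$ is a fixed world, and $x^*\in\Gamma^{\omega^*}$ is a fixed configuration of level 1.

| Control | Key and working bits | Weight |
|---|---|---|
| 000 | any world $\omega$, $x\in\Gamma^\omega$ | $\mu^\omega(x)$ |
| 010 | any world $\omega$, $x\in L_0$ | $\varepsilon^2$ |
| 110 | arbitrary | $\varepsilon^3$ |
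| 010 | any world $\omega$, $x\in L_T$ | $\varepsilon^4$ |
| 001 | $\omega^*$, $x^*$ | $\beta$ |

These states are called *listed*. Every other state has weight $\varepsilon^6$.

**Inputs.** Control and key nodes see all other variables. A node of $B$ sees the control bits, $C$, $C'$ and the rest of $B$. Every other working node sees the control bits, all other working bits and its own two key bits.

The Appendix shows that this network satisfies Theorem 4 for a suitable $\beta$ and all sufficiently small $\varepsilon$.

### 4.3 The Worst-Case Gap

Let $\Phi_n(\delta)$ be the infimum of $FC(p\|\pi)$ over all positive $p$ on $\{0,1\}^n$ and all inputs whose fitted CPTs have $FC_{\lim}(p)\ge\delta$.

**Theorem 5.** *For all large $n$ and all $0<\delta\le\gamma/\ln n$,*
$$\Phi_n(\delta)=\Theta\!\left(\min\left\{\delta^2,\ \frac{\delta\ln n}{n^3}\right\}\right).$$
*This holds for direct inputs and for generalized inputs.*

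## 5 Conclusion and Future Work

Firing a node with an inexact fitted CPT raises the entropy of the target, while at the stationary distribution the average gain is at most zero. This limits how much pseudo-Gibbs sampling can compensate for missing inputs. For a fixed alphabet, a small FC-limit is necessary for accuracy in KL-divergence or total variation, whatever the number of nodes. For the full-conditional-divergence, Theorem 5 gives the exact order of the worst-case gap in Eq. (1).

Two questions remain. First, our examples contain nodes with $\Theta(n)$ inputs. A smaller gap for bounded in-degree and CPT entries bounded away from zero would help to explain the tightness seen in experiments. Second, Theorem 2 holds for every $\delta$, but we have shown it to be sharp only for $\delta\le\gamma/\ln n$.

## Appendix

We use the following bound twice. For a distribution $\nu$ on at most $q$ points, $\nu\{-\ln\nu>y\}\le qe^{-y}$. Hence $-\ln\nu$ is stochastically dominated by $\ln q$ plus a standard exponential variable, and
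$$\langle\ln^2\nu\rangle_\nu\le\Lambda^2+1.\tag{6}$$

### Proof of Theorem 1

For the first bound we use the mixture argument for the continuity of conditional entropy (Alicki and Fannes, 2004; Winter, 2016). Write
$$p=(1-\eta)\nu+\eta p',\qquad\pi=(1-\eta)\nu+\eta\pi'$$
with distributions $\nu,p',\pi'$. The conditional entropy of such a mixture exceeds the corresponding average of conditional entropies by an amount in $[0,h(\eta)]$. The other terms of $\Delta$ are linear. Therefore
$$\Delta(p)\le(1-\eta)\Delta(\nu)+\eta\Delta(p'),\qquad\Delta(\pi)\ge(1-\eta)\Delta(\nu)+\eta\Delta(\pi')-h(\eta).$$
Subtracting, and using Eq. (4) and $|\Delta|\le\ln q$, proves the first bound.

For the second, put $d=KL(p\|\pi)$. The cases $d=0$ and $d>1$ are immediate, so assume $0<d\le1$. On the support of $\pi$, define
$$\varphi(x)=\frac1n\sum_i\Big(H(\theta_i(\cdot|y_i))+\ln\pi(x_i|x_{-i})\Big).$$
Then $\langle\varphi\rangle_\pi=\Delta(\pi)\le0$ and $\Delta(p)=\langle\varphi\rangle_p+FC(p\|\pi)$. The two terms in each summand have opposite signs, so Eq. (6) gives $\langle\varphi^2\rangle_\pi\le\ln^2q+\Lambda^2+1\le2\Lambda^2$.

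Take $\lambda=\sqrt{d/2}/\Lambda$, so that $\lambda\varphi\le1$. The Donsker–Varadhan inequality, together with $e^y\le1+y+y^2$ for $y\le1$, gives
$$\langle\varphi\rangle_p\le\frac{d+\ln\langle e^{\lambda\varphi}\rangle_\pi}\lambda\le\frac d\lambda+2\lambda\Lambda^2=2\sqrt2\,\Lambda\sqrt d.$$
Finally, the chain rule gives $FC(p\|\pi)\le d\le\Lambda\sqrt d$. ∎

### Proof of Theorem 2

Assume that $F=FC(p\|\pi)$ is finite. In this proof, $\langle\cdot\rangle$ denotes expectation when $i$ is uniform, $x_{-i}$ is drawn from $p$, and $x_i$ is drawn from $\pi(\cdot|x_{-i})$. Put
$$r=\frac{p(x_i|x_{-i})}{\pi(x_i|x_{-i})},\quad w=\frac{\theta_i(x_i|y_i)}{\pi(x_i|x_{-i})},\quad\lambda=-\ln\pi(x_i|x_{-i}),\quad S=\lambda-\ln p(x_{-i}).$$
By Eq. (2), $\theta_i$ vanishes wherever $\pi(\cdot|x_{-i})$ does. Thus both $r$ and $w$ have mean 1 given $(i,x_{-i})$. Let $\psi(y)=y\ln y-y+1$. Then $F=\langle\psi(r)\rangle$, and we put $R=\langle\psi(w)\rangle$.

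**An identity.** Dividing Eq. (2) by $\pi(x)$ shows that, for each $x$ in the support of $\pi$, the average of $w$ over $i$ is 1. In particular, $0\le w\le n$. Multiplying this relation by $-p(x)\ln p(x)$ and summing over $x$ gives
$$\langle r(w-1)(S-\ln r)\rangle=0.\tag{7}$$
By definition, $\Delta(p)=\langle(w-r)\lambda\rangle-R+F$. Since $S-\lambda$ does not depend on $x_i$, we have $\langle(w-1)\lambda\rangle=\langle(w-1)S\rangle$. By Eq. (7),
$$\langle(w-1)S\rangle=\langle(w-1)\,r\ln r\rangle-\langle(r-1)(w-1)S\rangle.$$
Substituting $r\ln r=\psi(r)+r-1$, we obtain
$$\Delta(p)+R=\langle w\psi(r)\rangle+\langle(1-r)\lambda\rangle+\langle(1-S)(r-1)(w-1)\rangle.\tag{8}$$

**Elementary bounds.** The ratio
$$\frac{\psi(y)}{(y-1)^2}=\int_0^1\frac{1-u}{1+u(y-1)}\,du$$
decreases in $y$. Also, $\psi$ is convex and $\psi(2)>1/4$. Hence
$$|r-1|\le2\sqrt{\psi(r)}\ \ (r\le2),\qquad r-1\le4\psi(r)\ \ (r\ge2),\qquad(w-1)^2\le\kappa\,\psi(w),\tag{9}$$
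where $\kappa=(n-1)^2/\psi(n)=O(n/\ln n)$.

**The three terms of Eq. (8).** The first term is at most $nF$. By Eqs. (6) and (9) and the Cauchy–Schwarz inequality, the second is at most $3\Lambda\sqrt F$.

The third is at most $\langle U|r-1||w-1|\rangle$, where $U=S+1$. We split it at $M=2+2n\ln q+4\ln n$. Where $U\le M$, Eq. (9) gives
$$U|r-1||w-1|\le2M\sqrt{\kappa\,\psi(r)\psi(w)}+4Mn\,\psi(r)\le\psi(w)+(\kappa M^2+4Mn)\,\psi(r).$$
Where $U>M$, we use $|w-1|\le n$ and
$$U|r-1|\le4\psi(r)+8e^{U/4}\sqrt{\psi(r)}.$$
For $r\le2$, this follows from Eq. (9). For $r>2$, it follows from Young's inequality $rU/4\le\psi(r)+e^{U/4}$ and from $\psi(r)>1/4$.

Given $i$, the probability of drawing $x$ is $e^{-S}$, so $\langle e^U\rangle\le eq^n$. Therefore $\langle e^{U/2}1(U>M)\rangle\le n^{-2}$. By Cauchy–Schwarz, the region $U>M$ contributes at most $4nF+8\sqrt F$.

When these estimates are inserted into Eq. (8), $R$ cancels:
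$$\Delta(p)\le(3\Lambda+8)\sqrt F+(5n+4Mn+\kappa M^2)F.$$
Since $M=O(n\Lambda)$, the theorem follows. ∎

### Proof of Theorem 3

Let $p_b$ be Eq. (5) with $\chi$ replaced by $b\chi$, where $0\le b\le1$. Firing a node $i\ge2$ maps $p_b$ to $p$. Firing node 0 replaces $b(x_0+x_1)$ by $2b(1-\xi)x_1$, and firing node 1 replaces it by $2b(1-\xi)x_0$. Thus $p_b$ solves Eq. (2) when $nb=n-2+2b(1-\xi)$, that is, when
$$1-b=\frac{2\xi}{n-2+2\xi}\le\frac{6\xi}n.$$
Consequently,
$$KL(p\|\pi)\le\sum_x\frac{(p(x)-p_b(x))^2}{p_b(x)}\le\frac{(1-b)^2}2\le\frac{18\xi^2}{n^2}.$$

Only nodes 0 and 1 have inexact CPTs, and $FC_{\lim}(p)=(2/n)\,I_p(X_0;\chi|X_1)$, where $I_p$ is mutual information. Given $X_1$, the mean of $\chi$ has absolute value $(1-\xi)/2\ge1/4$. Given in addition the event $X_0\ne X_1$, which has probability $\xi$, the mean is zero. Pinsker's inequality yields $I_p(X_0;\chi|X_1)\ge\xi/32$. ∎

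### Proof of Theorem 4

We fix $n$ and $\beta$ and let $\varepsilon\to0$. Constants in statements about this limit may depend on $n$ and $\beta$. Statements about a single world are written for a forward world.

**Step 1: The graph of a world.** Flipping a working bit changes exactly one of the quantities in conditions 1 and 2, and changes it by one. In the program, two occurrences of the same letter other than $Z$ are separated by at least two letters $Z$. So any run of two or more letters either contains two letters $Z$ or consists of distinct letters. It follows that the stages are disjoint, and that every edge of $\Gamma$ joins consecutive stages and flips a bit of the block named by that step.

At a step other than $B$, an edge of $\Gamma^\omega$ joins two layer configurations or two stray ones. Indeed, only a step $A_j$ can change $D$ or the pinned set. It affects only the index $j$, and condition 3 with the freezing forces $D_j=\tau_j$ at its later end.

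All indices are pinned just before a step $B$, and none are pinned just after it. A configuration just after this step therefore lies in a layer. Its $m$ earlier neighbors take all $m$ values of $D$, so one of them lies in a layer and the others are stray. In particular, $g$ and $\mu^\omega$ are constant across every edge with a stray endpoint. We call the remaining edges *layer edges*.

The graph between $L_s$ and $L_{s+1}$ is biregular, with the following degrees. Here $y<z$ is the number of earlier letters $Z$.

| Step $s$ | $Z$ | $C$, $C'$ | $B$ | first $G_j$ | $A_j$ | second $G_j$ |
|---|---|---|---|---|---|---|
| Degree in $L_s$ | $10z-y$ | $m$ | $m$ | $k$ | $k$ | $k$ |
| Degree in $L_{s+1}$ | $y+1$ | $m$ | $1$ | $k$ | $k$ | $2k$ |

For the first $G_j$, exactly one unfrozen gate has $a=D_j$. For $A_j$, the flipped bit must lie in $A_j^{a\oplus b}$. For the second $G_j$, either unfrozen gate may have been the odd one. A stray configuration has as many later neighbors as a layer configuration at its stage.

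Let $\mathcal T$ be the group of translations of the working bits that fix $Z$, $D$, and all block and gate parities. It preserves each $\Gamma^\omega$ and each layer, and $L_0$ is a single orbit. Hence $V_s$ and $e_s$ are the same in all worlds.

**Step 2: Estimates.** The ratio $V_{s+1}/V_s$ is at least 9 at steps $Z$ and $B$, is $1/2$ at a second $G_j$, and is 1 otherwise. Any three consecutive steps include a $Z$ or a $B$, and at most one second $G_j$. Therefore $V_{s+3}\ge4V_s$, $V_r\ge V_s/2$ for $r\ge s$, and $\sum_{r\ge s}V_s/V_r\le7$.

We have $e_r\ge kV_r$, and the program ends with $Z^\ell$. Thus, for every stage $s$ up to the one just after the last $B$,
$$V_sg_s\le7/k+9^{-\ell}\le8/k.\tag{10}$$
If step $s$ is a $B$, then $e_s=V_{s+1}$ and the next letters are $C'Z^\ell$. Hence
$$\frac1m\le e_sg_{s+1}\le\frac1m+\frac9{8m}+9^{-\ell}\Big(\frac7k+1\Big)\le\frac4m.\tag{11}$$

Each level contains $O(\ell)$ layers. The stray configurations of level $t$ occupy $O(\ell)$ stages $r\le s$, where step $s$ is the $t$-th $B$. Each such stage contains at most $2^\ell V_r\le2e_s$ configurations of $\Gamma^\omega$, because the possible values of the pinned $D_j$ are equally frequent. By Eqs. (10) and (11), the limiting weight of one world is
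$$M_0:=\lim_{\varepsilon\to0}\sum_x\mu^\omega(x)=O\Big(\frac\ell k\sum_tv_t\Big).\tag{12}$$

**Step 3: The fitted CPTs.** Every CPT entry is a bounded rational function of $\varepsilon$, so it converges. In a row that contains a listed state, the unlisted states are negligible. We claim the following about the limit.

> At a listed state $(000,\omega,x)$, a working node flips its bit with probability $1/2$ if the result lies in $\Gamma^\omega$, and otherwise keeps it.

We first count worlds. Number the steps from the left, and fix an edge of $\Gamma$ at step $s$. It is a layer edge of a forward world exactly when two conditions hold.

- The set $I$ is contained in the positions of $Z$ where both endpoints equal 1.
- For each $j$ that is pinned or has an odd gate at either endpoint, $\tau_j$ takes the one value that the edge prescribes. Condition 3 makes these prescriptions consistent.

The number of such worlds depends only on $s$. The same is true of backward worlds.

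Let $N$ be the number of worlds of each direction, and let $\bar e_s$ be the number of edges of $\Gamma$ at step $s$. For a forward world, put $J_s=e_s\big(\mu^\omega(x)-\mu^\omega(x')\big)$ with $x\in L_s$ and $x'\in L_{s+1}$. By double counting, each edge $(x,x')\in\Gamma_s\times\Gamma_{s+1}$ is a layer edge of $Ne_s/\bar e_s$ forward worlds and of $Ne_{T-1-s}/\bar e_s$ backward worlds. Therefore
$$\sum_{\omega:\ x,x'\in\Gamma^\omega}\big(\mu^\omega(x)-\mu^\omega(x')\big)=\frac N{\bar e_s}\,(J_s-J_{T-1-s}).\tag{13}$$

*Nodes outside $B$.* If the node is not free, or if the flip leaves $\Gamma$, then all listed states in its row have the same value of its bit. The node therefore keeps that value.

Otherwise, the row corresponds to one edge of $\Gamma$, and each world in which the node is free contains both endpoints or neither. If $t$ letters $B$ precede the step, then $J_s=v_t$ and $J_{T-1-s}=v_{K-t}=v_t$. By Eq. (13), the two values of the bit have equal listed weight, so the CPT entry tends to $1/2$.

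*Nodes in $B$.* If $[C]=[C']$, then $[B]=[C]$ on $\Gamma$, and the node keeps its value.

If $[C]\ne[C']$, the row collects edges from the $t$-th step $B$ for every $t\equiv[C]\pmod 2$. Each world contains both endpoints of such an edge or neither. The left endpoint always has $[B]=[C']$, so the node's bit has the same value at all left endpoints.

At each of these steps, the row contains the same fraction $1/(m8^{m-1})$ of the $\bar e_s$ edges. The reflection $s\mapsto T-1-s$ sends the $t$-th $B$ to the $(K+1-t)$-th. Since $K$ is odd, it permutes the steps that occur in the row. The differences in Eq. (13) thus sum to zero over the row, which proves the claim.

The other limits at listed states are simpler.

- With control 110, working and key nodes draw uniformly.
- With control 010, working nodes keep their values, because $\Gamma_0\cup\Gamma_T$ contains no edge and satisfies $[B]=[C]$. They also keep their values at the single listed state with control 001.
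- With control other than 110, key nodes keep their values, because keys of worlds have even parity.
- Control nodes use exact conditionals. They connect $(000,\omega^*,x^*)$ with $(001,\omega^*,x^*)$ in both directions. Their only other moves are $110\to010\to000$ for $x\in L_0$, and $000\to010\to110$ for $x\in L_T$. Each of these moves has probability 1 when the relevant node fires.

**Step 4: The stationary distribution.** In the limiting chain, the listed states form a closed class. This class is irreducible. Every configuration of a world has a path to $L_T$, and hence to control 110. From there, the chain can reach every state of $L_0$ in every world, then every layer, and then every stray configuration.

An unlisted state has the least possible weight, so any control bit can be flipped there with positive limiting probability. Moving the control bits toward 110 leads to a listed state. The limiting chain therefore has a unique stationary distribution $\pi^0$, whose support is the set of listed states. By compactness, $\pi\to\pi^0$.

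The listed state with control 001 has only one neighbor in the chain. Deleting it leaves the ratios of the other stationary probabilities unchanged. The remaining chain is invariant under $\mathcal T$, so $\sigma=\pi^0(010,\omega,x)$ is constant over $x\in L_0$.

For a fixed world, $f(x)=\pi^0(000,\omega,x)$ thus satisfies
$$\frac12\sum_{x'\sim x}\big(f(x')-f(x)\big)+\sigma\,1(x\in L_0)-f(x)\,1(x\in L_T)=0,$$
where $x'$ ranges over the neighbors of $x$ in $\Gamma^\omega$. Every configuration is connected to $L_T$, so the maximum principle shows that the solution for a given $\sigma$ is unique. By Step 1, $e_s(g_s-g_{s+1})=1$ and $g_T=1/(2V_T)$, the function $g$ solves the system with $\sigma=1/(2V_0)$. Hence, within each world,
$$\pi^0(000,\omega,x)\propto g(x).\tag{14}$$

**Step 5: The two sides of Eq. (1).** The limiting total weight is $2NM$, where $M=M_0+\beta/(2N)$. Both sides of Eq. (1) are sums of non-negative contributions from the edges of $\{0,1\}^n$. We compute with the unnormalized weights of one world and then divide by $nM$.

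Suppose an edge has weights $\mu,\mu'$ and CPT entry $1/2$. By Pinsker's inequality, it contributes at least $(\mu-\mu')^2/(2(\mu+\mu'))$ to the FC-limit. By Eq. (10), a step $A_j$ at level $t$ contributes at least
$$e_s\,\frac{(v_t/e_s)^2}{4v_tg_s}=\frac{v_t}{4kV_sg_s}\ge\frac{v_t}{32}.$$
There are $\ell$ such steps at each level $0<t<K$. Therefore
$$\liminf_{\varepsilon\to0}FC_{\lim}(p)\ge\alpha:=\frac{\ell\sum_tv_t}{32\,nM}.\tag{15}$$

For $FC(p\|\pi)$, we may pass to the limit term by term. A state of vanishing weight contributes $O(\varepsilon\ln(1/\varepsilon))$, because $\pi(x_i|x_{-i})\ge\theta_i(x_i|y_i)/n=\Omega(\varepsilon^6)$. At all other states, $\pi^0$ is positive.

Consider an edge with positive limiting weight. The limiting conditionals of $p$ and $\pi$ agree on it in three cases:

- one endpoint is unlisted;
- the edge lies within one level, by Eq. (14);
- the edge leads to the listed state with control 001, by the balance equation at that state.

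Only the layer edges of the steps $B$ remain. At the $t$-th such step, the limiting weights are $(v_{t-1}g_s,\ v_tg_{s+1})$, while $\pi^0$ is proportional to $(g_s,g_{s+1})$. With $\psi$ as in the proof of Theorem 2, the contribution of one edge equals
$$\min_{y>0}\ y\,\big(g_s\,\psi(v_{t-1}/y)+g_{s+1}\,\psi(v_t/y)\big).$$
For $t\ge2$, take $y=v_{t-1}$ and use $\psi(r)\le(r-1)^2$. The contribution is then at most $g_{s+1}(v_t-v_{t-1})^2/v_{t-1}\le9g_{s+1}$. For $t=1$, it equals $g_{s+1}\ln(1+g_s/g_{s+1})$, which is at most $g_{s+1}\ln(m+2)$ by Eq. (11).

Summing over the edges and using Eq. (11) again,
$$\lim_{\varepsilon\to0}FC(p\|\pi)\le\frac{36K+4\ln(m+2)}{m\,nM}.$$
Since $\sum_tv_t=\Theta(K^3)$, $K=\Theta(m/\ell)$ and $m=\Theta(n)$, the right side is
$$O\Big(\frac\alpha{m\ell K^2}\Big)=O\Big(\frac{\alpha\ln n}{n^3}\Big).$$

By Eqs. (12) and (15), as $\beta$ ranges over $(0,\infty)$, $\alpha$ takes every value in an interval $(0,\alpha_0)$ with $\alpha_0=\Omega(k/n)=\Omega(1/\ln n)$. If $\gamma$ is small enough, we can choose $\beta$ so that $\alpha=2\delta$. Any sufficiently small $\varepsilon$ then gives the theorem. ∎

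### Proof of Theorem 5

The lower bound follows from Theorem 2 and Eq. (3). For the upper bound, use Theorem 3 with $\xi=16n\delta$ when $\delta\le\ln n/n^3$, and Theorem 4 otherwise. The lower bound allows generalized inputs and the examples use direct inputs, so the result holds for both. ∎
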